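# THE PRICE OF A BET ON SPARSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In their discussion of three papers on the consistency of boosting, Friedman, Hastie, Rosset, Tibshirani and Zhu [9] describe boosting as an approximate Lasso and defend the $L_1$ penalty with a thought experiment. The regression function is a combination of a million trees. If few coefficients are nonzero, the Lasso is the natural tool. If the coefficients are independent Gaussians, ridge regression is the Bayes rule, but they argue that no method then succeeds, so that little is lost by using the Lasso anyway. This is the *bet on sparsity*.

The simulations behind this argument use independent predictors, and trees are far from independent. A Gaussian combination of all stumps on an interval is essentially a Brownian motion. It can be estimated from $n$ observations with mean squared error of order $n^{-1/2}$, however many stumps there are. So there is something to lose in the dense case. We ask how much: *when the coefficients are Gaussian and the dictionary is correlated, how large can the ratio of the Lasso risk to the Bayes risk be?* For a dictionary of $p$ elements the answers are as follows.

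- Over all dictionaries, the largest ratio is of order $p^{1/3}$.
- Over symmetric dictionaries, whose elements are equivalent under rotations, it is asymptotic to $\sqrt{(\log p)/\pi}$, whatever the correlations. For $p=10^6$ an explicit tuning rule gives a ratio below 5.
- A symmetric dictionary can give a ratio of order at least $\sqrt p$ when the coefficients are *sparse*. In the worst case, then, the Lasso is further from optimal when the bet is won than when it is lost.
- For all trees of a fixed depth, with independent uniform covariates, both the Lasso and boosting itself attain the dense Bayes risk up to a logarithmic factor.

The risk of the Lasso under a prior is known asymptotically for independent Gaussian predictors [2], and Shen and Xiu [14] compare it with ridge regression for weak signals. For general designs, van de Geer [18] lists its behavior without sparsity as an open question. Constant-factor comparisons with ridge regression on every design are known for certain linear methods [1, 6].

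The closest work is that of Dalalyan, Hebiri and Lederer [5], who show that a small penalty suffices when all predictors lie near the span of a few of them. We use their device of projecting the noise. Lower bounds for the Lasso at particular sparse vectors are given in [5] and [20]. These papers do not compare the Lasso with the dense Bayes risk, and to our knowledge neither worst-case order above was known.

**2. What the bet costs.** Let $x_1,\dots,x_p$ be nonzero vectors in a finite-dimensional Euclidean space $\mathcal E$, and write $Xb=\sum_jb_jx_j$. We observe

$$y=f+\xi,\qquad f=X\beta,\tag{1}$$

where $\beta$ and $\xi$ are independent standard Gaussian vectors in $\mathbb R^p$ and $\mathcal E$. With $\mathcal E=\mathbb R^n$ this is regression with a fixed design. The scale of the $x_j$ is arbitrary, so every signal-to-noise ratio is included.

Let $s_1,s_2,\dots$ be the eigenvalues of $K=XX^T$. The Bayes estimate of $f$ under squared loss is $Xb^R$, where $b^R=X^T(I+K)^{-1}y$ is the ridge coefficient vector. Its risk is

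$$R=\sum_i\frac{s_i}{1+s_i}.$$

For $\lambda>0$ the Lasso fit is $F_\lambda=X\hat\beta$, where $\hat\beta$ minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$. The *price* of the bet, and its price when an oracle tunes each realization, are

$$\Pi=\frac{\inf_\lambda\mathbb E\|F_\lambda-f\|^2}{R},\qquad \Pi^\circ=\frac{\mathbb E\inf_\lambda\|F_\lambda-f\|^2}{R}\le\Pi .$$

DEFINITION. The dictionary is *symmetric* if, for all $j$ and $j'$, some orthogonal map of $\mathcal E$ permutes the list $\pm x_1,\dots,\pm x_p$ and sends $x_j$ to $x_{j'}$.

Examples are the translates of any function on a finite group, and the conjunctions of $k$ literals in distinct variables on the Boolean cube. Correlations may be arbitrarily close to 1. The maps in the definition commute with $K$, so $\langle x_j,g(K)x_j\rangle$ does not depend on $j$, for any function $g$.

THEOREM 1. (a) *For a symmetric dictionary, the Lasso with $\lambda=\|b^R\|_\infty$ satisfies*

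$$\mathbb E\|F_\lambda-f\|^2\le\Big(2\sqrt{\log(2p)/\pi}+0.61\Big)R .$$

(b) *Over symmetric dictionaries with at most $p$ elements, the suprema of $\Pi$ and of $\Pi^\circ$ are both $(1+o(1))\sqrt{(\log p)/\pi}$ as $p\to\infty$.*

THEOREM 2. *There are constants $c,C>0$ such that every dictionary has $\Pi\le Cp^{1/3}$ and, for all large $p$, some dictionary of at most $p$ vectors of equal length has $\Pi^\circ\ge cp^{1/3}$.*

THEOREM 3. *There is a constant $c>0$ such that, for all large $p$, some symmetric dictionary of $p$ elements has the following property. Let $\beta$ in (1) have a uniformly random support of size $\lceil\sqrt p\rceil$, with independent $N(0,M^2)$ entries on it. For all sufficiently large $M$, $\mathbb E\inf_\lambda\|F_\lambda-f\|^2$ is at least $c\sqrt p$ times the Bayes risk for this prior.*

Theorem 3 gives a Bayesian form to Zhang's warning [19] that $L_1$ regularization is a poor substitute for $L_0$ regularization when basis functions resemble each other.

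**3. The Lasso path passes close to the ridge fit.** Write $\rho(v)=\max_j|\langle x_j,v\rangle|$. The optimality conditions for the residual $r=y-F_\lambda$ are

$$\rho(r)\le\lambda,\qquad\langle r,F_\lambda\rangle=\lambda\|\hat\beta\|_1.\tag{2}$$

If $\rho(w)\le\lambda$, then $\langle F_\lambda,w-r\rangle\le0$. Hence, for every $b$,

$$\langle F_\lambda-Xb,\;F_\lambda-y+w\rangle\le\lambda\|b\|_1-\langle Xb,w\rangle.\tag{3}$$

PROOF OF THEOREM 1(a). Take $b=b^R$ and $w=y-Xb=(I+K)^{-1}y$. Then $X^Tw=b$, so (3) applies with $\lambda=\|b\|_\infty$ and gives

$$\|F_\lambda-Xb\|^2\le\|b\|_\infty\|b\|_1-\|b\|_2^2 .$$

The variance of $b_j$ is $\ell_j=\langle x_j,(I+K)^{-1}x_j\rangle$, and $\sum_j\ell_j=R$. Since $Xb=\mathbb E(f\mid y)$,

$$\mathbb E\|F_\lambda-f\|^2=R+\mathbb E\|F_\lambda-Xb\|^2\le\mathbb E\,\|b\|_\infty\|b\|_1 .$$

Put $Z_j=b_j/\sqrt{\ell_j}$ and $Z^*=\max_j|Z_j|$. The $\ell_j$ are equal, so the right side is $\sum_j\ell_j\mathbb E(Z^*|Z_j|)$. We have $\mathbb EZ^*\le\sqrt{2\log(2p)}$, and $\operatorname{Var}Z^*\le1$ by the Gaussian Poincaré inequality. Therefore

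$$\mathbb E(Z^*|Z_j|)\le\sqrt{2\log(2p)}\sqrt{2/\pi}+\sqrt{1-2/\pi}.\qquad\square$$

For the sharp bounds we treat signal and noise separately. Let $\psi(t)=-\log P(|Z|\le t)$ for a standard normal $Z$, with $\psi(\infty)=0$. The function $t^2\psi(t)$ is bounded. Since $P(|Z|>t)\le e^{-t^2/2}$, we also have $\psi(\sqrt{2\log(2p)})\le1/p$.

LEMMA 1. *Let $V$ be a subspace, let $d_j=\operatorname{dist}(x_j,V)$, and let $w$ be the point nearest to $\xi$ in $D=\{v\in V^\perp:\rho(v)\le\lambda\}$. Then*

$$\mathbb E\|\xi-w\|^2\le\dim V+2\sum_j\psi(\lambda/d_j).$$

*If $\lambda\ge\sqrt{2\log(2p)}\max_jd_j$, this is at most $\dim V+2$.*

PROOF. Let $G$ be standard Gaussian measure on $V^\perp$. By Šidák's inequality [15], the measure of an intersection of symmetric slabs is at least the product of their measures. Thus $-\log G(D)\le\sum_j\psi(\lambda/d_j)$. By Talagrand's inequality [17], the squared quadratic transport distance from any law to $G$ is at most twice its relative entropy. Applied to $G$ conditioned on $D$, this gives $\int\operatorname{dist}^2(v,D)\,dG\le-2\log G(D)$. The component of $\xi$ in $V$ contributes $\dim V$. □

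For $a>0$, let $V_a$ be the span of the eigenvectors of $K$ with eigenvalue above $a$. Put

$$N_a=\dim V_a,\qquad T_a=\sum_{s_i\le a}s_i,\qquad R(a)=\sum_i\frac{s_i}{a+s_i},$$

so that $N_a+T_a/a\le2R(a)$. Let $Q$ be the orthogonal projection of $\mathbb R^p$ onto $X^TV_a$, and let $b^{(a)}=Q\beta$. Then $Xb^{(a)}$ is the projection of $f$ onto $V_a$. Since $b_j^{(a)}$ has variance $Q_{jj}$ and $\operatorname{tr}Q=N_a$,

$$\mathbb E\|f-Xb^{(a)}\|^2=T_a,\qquad\mathbb E\|b^{(a)}\|_1\le\sqrt{2pN_a/\pi}.\tag{4}$$

LEMMA 2. *If $V\supset V_a$, then*

$$\big(\mathbb E\|F_\lambda-f\|^2\big)^{1/2}\le\Big(T_a+\dim V+2\sum_j\psi(\lambda/d_j)\Big)^{1/2}+\Big(\lambda\sqrt{2pN_a/\pi}\Big)^{1/2}.$$

PROOF. Use (3) with $b=b^{(a)}$ and the $w$ of Lemma 1, so that $\langle Xb,w\rangle=0$. With $\Delta=F_\lambda-f$, $u=f-Xb$ and $z=\xi-w$, it reads $\langle\Delta+u,\Delta-z\rangle\le\lambda\|b\|_1$. Completing the square gives

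$$\|\Delta\|\le\tfrac12\|u-z\|+\tfrac12\|u+z\|+(\lambda\|b\|_1)^{1/2}.$$

The vector $u$ is centered and independent of $z$, so $\mathbb E\|u\pm z\|^2=T_a+\mathbb E\|z\|^2$. Apply Minkowski's inequality, Lemma 1 and (4). □

PROOF OF THE UPPER BOUNDS IN THEOREMS 1(b) AND 2. Let $a\ge1$. If $N_a=0$, letting $\lambda\to\infty$ gives risk $\sum_is_i\le(1+a)R$, which suffices for the values of $a$ chosen below. We may therefore assume $N_a\ge1$, and hence $R\ge1/2$.

For Theorem 2 take $a=1$ and $V=V_1$. Since $\sum_jd_j^2=T_1\le2R$, Lemma 2 bounds the risk by $C(R+R\lambda^{-2}+\lambda\sqrt{pR})$. Take $\lambda=p^{-1/6}$.

For Theorem 1(b) put $L=\sqrt{\log(2p)/\pi}$, $a=\max(1,L^{1/3})$ and $V=V_{1/a}$. Symmetry gives $d_j^2=T_{1/a}/p$ for every $j$. Take $\lambda=d_1\sqrt{2\log(2p)}$, or let $\lambda\downarrow0$ if $d_1=0$. The first bracket in Lemma 2 is at most $T_a+N_{1/a}+2\le8aR$. The second is

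$$2L\sqrt{N_aT_{1/a}}\le L(N_a+T_{1/a})\le L(1+1/a)R,$$

because $N_a$ and $T_{1/a}$ involve disjoint sets of eigenvalues. Thus $\Pi\le L+C(1+L^{2/3})$, a bound that increases with $p$. □

**4. Three unfavorable dictionaries.** In the first two examples a few directions carry a strong signal, and any penalty small enough to fit them also fits the noise in many other directions.

For the symmetric example we need a small group whose convex hull nearly contains a multiple of the noise. The next lemma is a version, for linear codes, of the threshold phenomenon for random sign vectors in [8]. Its proof uses truncated importance sampling as in [4].

LEMMA 3. *Fix $0<c<1/2$. There are subgroups $\Gamma_m$ of $\{\pm1\}^m$, containing $(-1,\dots,-1)$, such that $\log|\Gamma_m|\le(1+c)c^2m/2+2$ and, for $\xi$ standard Gaussian in $\mathbb R^m$,*

$$P\big\{\operatorname{dist}(c\xi,\operatorname{conv}\Gamma_m)\le2c^3\sqrt m\big\}\to1 .$$

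PROOF. Draw $r=\lceil(1+c)c^2m/(2\log2)\rceil$ independent uniform sign vectors. Together with $(-1,\dots,-1)$ they generate a group of the required size. Their $J=2^r-1$ products over nonempty subsets, $z^1,\dots,z^J$, are uniform and pairwise independent.

Put $v_i=\tanh(c\xi_i)$. Then $q(z)=\prod_i(1+v_iz_i)$ is the density, with respect to the uniform law, of a law with mean $v$. If $z$ is drawn from $q$ given $\xi$, then $\log q(z)$ is a sum of $m$ i.i.d. terms with mean

$$\mathbb E[c\xi_1\tanh(c\xi_1)-\log\cosh(c\xi_1)]\le c^2/2 .$$

The inequality holds because $x\tanh x-\log\cosh x$ has derivative $x/\cosh^2x$.

Let $B=\exp\{(1+c/2)c^2m/2\}$, so that $B=o(J)$, and let $\bar q=q\mathbf 1\{q\le B\}$. By the law of large numbers, the mass $\delta(\xi)$ removed by this truncation has expectation tending to 0. Define

$$S_0=J^{-1}\sum_l\bar q(z^l),\qquad S=J^{-1}\sum_l\bar q(z^l)z^l .$$

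Given $\xi$, the variable $S_0$ has mean $1-\delta$ and variance at most $B/J$. The vector $S$ has mean within $\delta\sqrt m$ of $v$ and total variance at most $mB/J$. Hence the convex combination $S/S_0$ is within $o_P(\sqrt m)$ of $v$.

Finally, $|x-\tanh x|\le|x|^3/3$ gives $\|v-c\xi\|^2\le(15/9+o_P(1))c^6m$. By Fubini's theorem some realization of the generators works. □

PROOF OF THE LOWER BOUND IN THEOREM 1(b). Fix $c$ as in Lemma 3 and put

$$k=\Big\lceil\frac{\sqrt{\pi m/2}}{c(1-c)}\Big\rceil,\qquad\theta=\sqrt{k/m}.$$

In $\mathbb R^k\oplus\mathbb R^m$ take the $p_m=2k|\Gamma_m|$ vectors

$$p_m^{-1/2}(\pm me_i,\ \theta z),\qquad i\le k,\ z\in\Gamma_m .$$

Signed permutations of the first block and multiplication of the second by $\Gamma_m$ show that this dictionary is symmetric. We use subscripts 1 and 2 for the blocks. Then $f_1\sim N(0,(m^2/k)I)$ and $\mathbb E\|f_2\|^2=k$. The estimate $(y_1,0)$ has risk $2k$, so $R\le2k$.

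Every Lasso fit $F$ is the projection of $y$ onto the image under $X$ of an $\ell_1$ ball. Here such an image is a product

$$\{v:\|v\|_1\le tm\}\times t\theta\operatorname{conv}\Gamma_m,\qquad t\ge0,$$

so the projection acts separately on the blocks. Let $t_0=1/(c\theta)$. Our choice of $k$ gives $t_0\le(1-c)\sqrt{2k/\pi}$.

Suppose $t\le t_0$. Since $\|f_1\|_1=(1+o_P(1))m\sqrt{2k/\pi}$,

$$\|F_1-f_1\|^2\ge\|F_1-f_1\|_1^2/k\ge(2c^2/\pi-o_P(1))m^2 .$$

Suppose $t>t_0$. Then the second factor contains $c^{-1}\operatorname{conv}\Gamma_m$. By Lemma 3, $\|y_2-F_2\|\le\|f_2\|+2c^2\sqrt m$ with probability tending to 1. Hence

$$\|F_2-f_2\|\ge\|\xi_2\|-\|y_2-F_2\|\ge(1-2c^2-o_P(1))\sqrt m .$$

Both bounds are uniform in $t$, so

$$\Pi^\circ\ge(1-o(1))(1-2c^2)^2\frac m{2k}=(1-o(1))(1-2c^2)^2(1-c)\sqrt{\frac{c^2m}{2\pi}} .$$

Given $p$, take the largest $m$ with $\log(2k)+(1+c)c^2m/2+2\le\log p$. Then $p_m\le p$ and $c^2m/2\sim(\log p)/(1+c)$. Let $p\to\infty$ and then $c\to0$. □

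PROOF OF THE LOWER BOUND IN THEOREM 2. Work in $\mathbb R^2\oplus\mathbb R^m$ with $m$ large. In the first block take $m^3$ copies of each of $(\alpha,\pm1/m)$, where $\alpha^2=1/m-1/m^2$. In the second take $m^{-1/2}e_1,\dots,m^{-1/2}e_m$. These $2m^3+m$ vectors have equal length. Estimating the first block by $y$ and the second by 0 shows that $R\le3$.

If $\lambda\le m^{-1/2}$, then (2) bounds each residual coordinate in the second block by 1. The loss is then at least $\sum_i(|\xi_i|-1)_+^2$, summed over that block. This exceeds a constant multiple of $m$ with probability tending to 1.

Now let $\lambda>m^{-1/2}$. The signal in the first block is $(\alpha AZ_1,AZ_2/m)$, where $A=\sqrt{2m^3}$ and $Z_1,Z_2$ are independent standard normals. The fit there is the projection onto $[-t\alpha,t\alpha]\times[-t/m,t/m]$, where $t$ is the $\ell_1$ norm of the corresponding coefficients.

Consider the event that $|Z_1|\le1$, $|Z_2|\ge3$ and both noise coordinates in this block lie in $[-1,1]$. Its probability is a positive constant. On this event, if $t\le2A$, the error in the second coordinate is at least $A/m=\sqrt{2m}$. If $t>2A$, the first residual coordinate vanishes. Some coefficient in the block is nonzero, so (2) forces the second residual coordinate to have absolute value $m\lambda>\sqrt m$. The error is then at least $\sqrt m-1$.

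Thus $\Pi^\circ\ge cm$. Take the largest $m$ with $2m^3+m\le p$. □

The third example combines two known ideas. Random supports of size $\sqrt p$ often contain a highly correlated pair [3], and $\ell_1$ minimization cannot resolve nearby spikes of opposite sign [7]. We show that the result is a loss of order $p$ along the entire path.

PROOF OF THEOREM 3. Let $m=\lfloor p/8\rfloor$, $k=\lceil\sqrt p\rceil$, $\theta_j=2\pi j/p$ and

$$x_j=(1,\cos\theta_j,\sin\theta_j,\dots,\cos m\theta_j,\sin m\theta_j).$$

This dictionary is symmetric, and any $2m+1$ of its elements are linearly independent. Write $\beta=M\beta^0$ and $f^0=X\beta^0$.

Consider the point nearest to $y$ in the union of the spans of $k$ elements. It is within $2\|\xi\|$ of $f$. Since $2k\le2m+1$, almost surely $f^0$ lies in only one such span, and for large $M$ the nearest point is the projection onto that span. By dominated convergence, the Bayes risk has limit superior at most $k$ as $M\to\infty$.

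The probability that the support has no two cyclically adjacent indices is

$$\frac p{p-k}\binom{p-k}k\Big/\binom pk\le(1-k/p)^{k-1}\to e^{-1}.$$

So, for large $p$, with probability at least $1/4$ two adjacent coefficients are nonzero and of opposite sign. Fix such a $\beta^0$. Let

$$\|v\|_*=\min\{\|b\|_1:Xb=v\}=\max\{\langle w,v\rangle:\rho(w)\le1\},$$

and let $W(v)$ be the set of maximizers. If $b$ attains the minimum and $w\in W(v)$, then $\langle w,x_j\rangle=\operatorname{sign}b_j$ on the support of $b$.

The vector $\beta^0$ does not attain $\|f^0\|_*$. Otherwise some trigonometric polynomial $q$ of degree at most $m$ would be bounded by 1 at the $\theta_j$ and would change by 2 between two adjacent ones. But Bernstein's inequality $\|q'\|_\infty\le m\|q\|_\infty$ gives $\|q\|_\infty\le(1-\pi/8)^{-1}<2$, and then bounds that change by $\pi/2$.

A minimizer $b$ therefore differs from $\beta^0$ by a nonzero null vector of $X$, so it has at least $2m+2-k$ nonzero entries. Let $U$ be spanned by the differences of the vectors $(\operatorname{sign}b_j)x_j$ with $b_j\ne0$. Then $\dim U\ge2m+1-k$ and $U\perp W(f^0)$.

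The set $\{\rho\le1\}$ is a polytope, so there is $\delta>0$ such that $W(v)\subset W(f^0)$ whenever $\|v-f^0\|<\delta$. By (2), $(y-F_\lambda)/\lambda\in W(F_\lambda/M)$. Hence either $\|F_\lambda-f\|\ge M\delta$, or the residual is orthogonal to $U$ and $P_U(F_\lambda-f)=P_U\xi$. Consequently

$$\inf_\lambda\|F_\lambda-f\|\ge\min(M\delta,\|P_U\xi\|).$$

By Fatou's lemma, the oracle risk has limit inferior at least $(2m+1-k)/4$ as $M\to\infty$. Divide by $k$. □

**5. Boosting a dense forest.** We now return to trees. They do not form a symmetric dictionary, and boosting is not the Lasso, so both need a further argument.

By *boosting stopped at level $\lambda$* we mean the incremental forward stagewise procedure of [9]:

1. Start with $F=0$, and fix $\varepsilon>0$ with $\varepsilon\max_j\|x_j\|^2\le\lambda/100$.
2. If $\rho(y-F)\le\lambda$, stop.
3. Otherwise choose $x\in\{\pm x_j\}$ to maximize $\langle x,y-F\rangle$, add $\varepsilon x$ to $F$, and return to step 2.

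Each step lowers $\|y-F\|^2$ by at least $\varepsilon\lambda$, so the procedure stops.

Let $n\ge2$ and $d\ge k\ge1$. Let the covariate $u$ have the uniform law $P$ on $\{1,\dots,n\}^d$, so that each variable has $n-1$ cut points. The dictionary lists all complete binary trees $h$ of depth $k$, with any split at each internal node and a label $\pm1$ at each leaf. Its size $p$ satisfies $\log p\asymp\Lambda:=\log(dn)$. Throughout this section constants may depend on $k$.

Put $\phi_b=p^{-1/2}\sum_hb_hh$. The target is $\phi_\beta$ with $\beta$ standard Gaussian, and the error of $\hat\phi$ is $\|\hat\phi-\phi_\beta\|_{L^2(P)}^2$. We consider two ways of observing the target.

- In the *white noise model*, (1) holds with $\mathcal E=L^2(P)$ and $x_h=\sqrt{n/p}\,h$.
- In the *sampling model*, we see i.i.d. covariates $U_1,\dots,U_n$ and responses $\phi_\beta(U_i)+\xi_i$. Given the covariates, this is (1) with $x_h=p^{-1/2}(h(U_i))_{i\le n}$.

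THEOREM 4. (a) *In the white noise model the Bayes mean error is of order*

$$\sum_{r=1}^k\min\{1,(d^r/n)^{1/2}\}\log^{r-1}(e+n/d^r).$$

*For a suitable deterministic $\lambda$, the Lasso and boosting stopped at level $\lambda$ both have mean error at most $C\Lambda^{1/3}$ times the Bayes mean error.*

(b) *In the sampling model there is a deterministic $\lambda$ such that, for every $\delta>0$, with probability at least $1-\delta$ both methods have error at most $C_\delta\Lambda^{k+3}$ times the Bayes mean error of that model.*

The dense problem can thus be solved once $n\gg d^k$, and boosting solves it at nearly the optimal rate.

The first ingredient is deterministic. It adapts to noisy stagewise fitting the analysis of greedy expansions with shrinkage [13]. Livshits [11] showed that pure greedy approximation loses nothing on certain classes of rough targets, although it does lose in general [10].

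LEMMA 4. *Let $\gamma=1.1$, $\zeta=1.067$, $\rho(w)\le\lambda/100$ and*

$$H(\mu)=\min_b\{\|y-w-Xb\|^2+\mu\|b\|_1\}.$$

*For any dictionary, the coefficients $\hat\beta$ of either the Lasso or boosting at level $\lambda$ satisfy*

$$\|y-w-X\hat\beta\|^2+\lambda\|\hat\beta\|_1\le C\sum_{i\ge0}\zeta^{-i}H(\gamma^i\lambda).$$

PROOF. Write $\tilde y=y-w$. For the Lasso, comparison of the objective at $\hat\beta$ and at $b$ gives

$$\tfrac12\|\tilde y-X\hat\beta\|^2+0.99\lambda\|\hat\beta\|_1\le\tfrac12\|\tilde y-Xb\|^2+1.01\lambda\|b\|_1,$$

so the term $i=0$ suffices.

For boosting, put $\mu_i=\gamma^i\lambda$ and $H_i=H(\mu_i)$. Let $G_i$ be the first iterate with $\rho(y-G_i)\le\mu_i$, and let $t_i$ be $\varepsilon$ times its number of steps. Put $r_i=\tilde y-G_i$ and $e_i=\|r_i\|^2$. Then $\rho(r_i)\le1.01\mu_i$, and $t_i=0$ for large $i$.

Each step before $G_i$ lowers $\|\tilde y-F\|^2$ by at least $2\varepsilon(0.99\mu_i)-0.01\varepsilon\mu_i$. Therefore

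$$e_l-e_i\ge1.97\mu_i(t_i-t_l)\ge0,\qquad l\ge i.\tag{5}$$

Let $D=G_i-G_{i+7}$. Since $1.01\gamma^7<1.97$,

$$\langle r_i,D\rangle=e_{i+7}-e_i-\langle r_{i+7},D\rangle\ge(1.97-1.01\gamma^7)\mu_i(t_i-t_{i+7})\ge0 .$$

Hence $e_i\le\langle r_i,\tilde y-G_{i+7}\rangle$. Adding and subtracting $Xb$, where $b$ attains $H_i$, gives

$$e_i\le\sqrt{e_iH_i}+1.01H_i+1.01\mu_it_{i+7}.\tag{6}$$

Put $S=\sum_i\zeta^{-i}e_i<\infty$ and $\bar H=\sum_i\zeta^{-i}H_i$. We have

$$t_l\le\sum_{j\ge l}\frac{e_{j+1}-e_j}{1.97\mu_j},\qquad\sum_{j\ge0}\zeta^{-j}(e_{j+1}-e_j)\le(\zeta-1)S,\tag{7}$$

the first by (5). Since $\zeta/\gamma=0.97$, exchanging the order of summation yields

$$1.01\sum_i\zeta^{-i}\mu_it_{i+7}\le\frac{1.01}{1.97}\cdot\frac{0.97^7}{0.03}\cdot0.067\,S\le0.93\,S .$$

Now (6) gives $0.07S\le\sqrt{S\bar H}+1.01\bar H$, so $S\le C\bar H$. Finally $e_0\le S$, and (7) gives $\lambda\|\hat\beta\|_1\le\lambda t_0\le S$. □

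The second ingredient shows that the worst tree is no harder to approximate, up to a constant, than the average tree. A related spectral calculation for the Gaussian limit of Bayesian tree ensembles appears in [12]. Define

$$\omega_r(v)=\sum_{l_1,\dots,l_r\ge1}\min\Big\{1,\frac v{(l_1\cdots l_r)^2}\Big\},\qquad\Xi(\nu)=\sum_{r=1}^kd^r\omega_r(\nu/d^r).$$

For $x\ge1$, the number of $r$-tuples with product at most $x$ is of order $x\log^{r-1}(ex)$. Dyadic summation gives

$$\omega_r(v)\asymp\min(v,\sqrt v)\log^{r-1}(e+v),\tag{8}$$

and the tuples with product at most $\max(1,\sqrt v)$ contribute a fixed fraction of the sum. In particular $\Xi(\nu/a)\le Ca^{-1/2}\Xi(\nu)$ for $a\ge1$. The term $r=1$ shows that $\Xi(\nu)\ge\min(1,\nu)$.

LEMMA 5. *For every $\nu>0$ there is a subspace $V$ of $L^2(P)$ with*

$$\dim V+\nu\max_h\|h-P_Vh\|^2\le C\,\Xi(\nu),\qquad\max_h\|h-P_Vh\|_\infty\le C\Lambda^k .$$

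*In the white noise model, $R\asymp\Xi(n)$ and $R(a)\le Ca^{-1/2}\Xi(n)$ for $a\ge1$.*

PROOF. In one variable use the orthonormal basis $\chi_0=1$ and $\chi_l(u)=\sqrt2\cos(\pi l(u-\frac12)/n)$, $1\le l<n$. Then

$$\langle\mathbf 1\{u\le t\},\chi_l\rangle=\frac{\sin(\pi lt/n)}{\sqrt2\,n\sin(\pi l/2n)},\qquad l\ge1.\tag{9}$$

These coefficients are at most $1/l$ in absolute value. As functions of $t\in\{1,\dots,n-1\}$ they are orthogonal for different $l$, with mean square of order $l^{-2}$.

For a tensor basis function $\chi_{\mathbf l}$, let $r$ be the number of nonzero entries of $\mathbf l$ and let $m(\mathbf l)$ be their product. A tree is a signed sum of $2^k$ indicators of boxes, each involving at most $k$ variables. Its coefficient on $\chi_{\mathbf l}$ is therefore at most $C/m(\mathbf l)$ in absolute value. It vanishes unless the support of $\mathbf l$ is one of at most $4^k$ sets, each of size at most $k$.

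Let $V$ be spanned by the $\chi_{\mathbf l}$ with $r\le k$ and $\nu d^{-r}>m(\mathbf l)^2$. Indices with $r\ge1$ nonzero entries contribute at most $Cd^r\omega_r(\nu/d^r)$ to each of $\dim V$ and $\nu\|h-P_Vh\|^2$. The constant function contributes at most $C\min(1,\nu)$. Summing the absolute coefficients gives the bound in supremum norm.

The quantity $R(a)$ is the Bayes risk for the dictionary $x_h/\sqrt a$. It is at most the risk of projection onto the subspace just constructed, with $\nu=n/a$. Thus $R(a)\le C\,\Xi(n/a)$.

It remains to bound $R$ below. Let $\kappa(u,u')$ be the average of $s(u)s(u')$ over the stumps $s=2\cdot\mathbf 1\{u_j\le t\}-1$. The average of $h(u)h(u')$ is the probability that a random tree puts $u$ and $u'$ in the same leaf. So $K$ has kernel $n2^{-k}(1+\kappa)^k$, which dominates $n2^{-k}\kappa^r$ in the positive semidefinite order for $1\le r\le k$.

Expand $\kappa^r$ as an average over products of $r$ stumps, and keep only the products in distinct variables. Compress the resulting operator to the span of the $\chi_{\mathbf l}$ with exactly $r$ nonzero entries. By (9) the compression is diagonal, with entries at least $cd^{-r}m(\mathbf l)^{-2}$. The min-max principle gives

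$$R\ge c\binom dr\sum_{1\le l_1,\dots,l_r<n}\min\Big\{1,\frac{n/d^r}{(l_1\cdots l_r)^2}\Big\}\ge c'd^r\omega_r(n/d^r),$$

since all tuples with product at most $\sqrt n$ occur in the sum. Average over $r$. □

PROOF OF THEOREM 4. Write $\Xi=\Xi(n)\ge1$, and take $V$ from Lemma 5 with $\nu=n$.

(a) The Bayes mean error is $R/n$, whose order follows from Lemma 5 and (8).

We have $\operatorname{dist}^2(x_h,V)\le C\Xi/p$. Take $\lambda=m_0\sqrt{\Xi/p}$ with $m_0=C_0\Lambda^{1/2}$ and $C_0$ large. Lemma 1, applied at level $\lambda/100$, supplies $w$ with $\rho(w)\le\lambda/100$ and $\mathbb E\|\xi-w\|^2\le C\Xi$.

For $\mu=m\sqrt{\Xi/p}$ with $m\ge1$, use $b^{(a)}$ with $a=m^{4/3}$ in the definition of $H$. By (4) and Lemma 5,

$$\mathbb EH(\mu)\le C\Xi+2T_a+\mu\sqrt{pN_a}\le C(1+a^{1/2}+ma^{-1/4})\Xi\le Cm^{2/3}\Xi .$$

Since $\zeta^3>\gamma^2$, the series in Lemma 4 converges geometrically in expectation. We obtain

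$$\mathbb E\big[\|X(\hat\beta-\beta)\|^2+\lambda\|\hat\beta\|_1\big]\le Cm_0^{2/3}\Xi.\tag{10}$$

This proves (a).

(b) Now $X$ is random, and $\Sigma=\mathbb EX^TX$ is the Gram matrix of the white noise dictionary. By convexity of matrix inversion, $n$ times the Bayes mean error is

$$\mathbb E\operatorname{tr}\Sigma(I+X^TX)^{-1}\ge\operatorname{tr}\Sigma(I+\Sigma)^{-1}\ge c\,\Xi .$$

Keep the vectors $b^{(a)}$ and the numbers $T_a,N_a$ of the white noise model. They do not depend on the covariates, so (4) still holds.

The sum $\sum_i(h-P_Vh)^2(U_i)$ has mean at most $C\Xi$ and terms at most $C\Lambda^{2k}$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ it is at most $C\Lambda^{2k+1}\Xi$ for all $h$. Take $m_0=C_0\Lambda^{k+1}$. On this event obtain $w$ from Lemma 1 at level $\lambda/100$, using the restriction of $V$ to the sample. Off the event put $w=0$. Again $\mathbb E\|\xi-w\|^2\le C\Xi$, so (10) holds. In particular $\mathbb E\|\hat\beta\|_1\le C\sqrt{p\Xi}$.

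To pass from the sample to $P$ we use Theorem 1 of [16] with squared loss and zero responses. For a class of functions bounded by 1, with worst-case Rademacher complexity $\mathcal R_n$, it gives, with probability at least $1-\delta$ and uniformly over the class,

$$Pg^2\le2P_ng^2+C\big(\mathcal R_n^2\log^3n+n^{-1}\log(1/\delta)\big).$$

For the convex hull of the trees, $\mathcal R_n^2\le2\log(2p)/n$. By homogeneity, with probability at least $1-\delta/2$,

$$n\|\phi_v\|_{L^2(P)}^2\le2\|Xv\|^2+C_\delta\Lambda^4\|v\|_1^2/p\qquad\text{for all }v\in\mathbb R^p.$$

Apply this to $v=\hat\beta-b^{(1)}$, and note that $n\,\mathbb E\|\phi_\beta-\phi_{b^{(1)}}\|_{L^2(P)}^2=T_1\le C\Xi$. By (4), (10) and Markov's inequality, with probability at least $1-\delta$,

$$n\|\phi_{\hat\beta}-\phi_\beta\|_{L^2(P)}^2\le C_\delta(m_0^{2/3}+\Lambda^4)\Xi\le C_\delta\Lambda^{k+3}\Xi.\qquad\square$$

**6. Final remarks.** The polynomial price in Theorem 2 can be removed by standardizing differently. For any dictionary, replace the penalty by $\lambda\sum_j\sqrt{\ell_j}\,|b_j|$, where the $\ell_j$ are the ridge leverages of Section 3, and take $\lambda=Z^*$. Applying (3) to the vectors $x_j/\sqrt{\ell_j}$ again bounds the risk by $\sum_j\ell_j\mathbb E(Z^*|Z_j|)$. Theorem 1(a) then holds without symmetry. So for any million trees and any fixed design, this weighted Lasso has less than five times the Bayes risk.

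Our tuning rules use the signal-to-noise ratio, as the Bayes rule does, and our boosting procedure searches the trees exactly. We have not shown that the logarithmic factors in Theorem 4 are necessary. We also do not know whether boosting has a logarithmic price on every symmetric dictionary, since the proof for trees relies on the decay of $R(a)$ in Lemma 5.
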